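# Estimating the Error of Bayesian Networks in Data Streams

Claude

*Autonomous unpublished manuscript*

**Abstract.** A stream of $m$ tuples from $[k]^n$ has an empirical distribution, and a Bayesian network $G$ of in-degree $d$ prescribes a factorization of it. Let $\mathcal E_p(G)$ be the $\ell_p$ distance between the two. McGregor and Vu [16] proved that deciding whether $\mathcal E_p(G)=0$ takes $\tilde\Theta(nk^d)$ space, while their $(1\pm\varepsilon)$-approximation uses $\tilde O(\varepsilon^{-2}nk^{d+1})$ space. We show that the extra factor $k$ is avoidable for $p=1$ and unavoidable for $p=2$. We prove:

1. A $(1\pm\varepsilon)$-approximation of $\mathcal E_1(G)$ in $O(\log n)$ passes and $\tilde O(nk^d+n/\varepsilon^2)$ space. For constant $\varepsilon$ this matches the lower bound for testing.
2. A single-pass $(1\pm\varepsilon)$-approximation of $\mathcal E_1(G)$. It uses $\tilde O(k^d)$ space for constant $n$ and $\varepsilon$. On streams of length $\mathrm{poly}(k)$ it uses $k^{d+\gamma}\mathrm{poly}(n/\varepsilon)$ space, for any constant $\gamma>0$.
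3. A tight $\Omega(nk^{d+1})$ lower bound for approximating $\mathcal E_2(G)$ within any constant factor.

## 1 Introduction

Let $x^1,\dots,x^m\in[k]^n$ be a stream of observations of the variables $X_1,\dots,X_n$, and let $\mathcal P(x)$ be the fraction of observations equal to $x$. Let $G$ be a directed acyclic graph on these variables with in-degree at most $d$. For a tuple $x$, consider the observations that agree with $x$ on the parents of $X_i$, and let $K_i(x)$ be the fraction of them that also agree with $x$ on $X_i$. The distribution that $G$ fits to the data, and its error, are

$$\mathcal P_G(x)=\prod_{i=1}^nK_i(x),\qquad \mathcal E_p(G)=\|\mathcal P-\mathcal P_G\|_p .$$

When $G$ has no edges, $\mathcal E_p(G)$ measures the distance from independence. Indyk and McGregor [9] introduced this streaming problem, and Braverman et al. [5, 6] extended it to many variables. For $p=1$, Li, Woodruff and Yasuda [15] reduced the dependence on $n$ from doubly exponential to singly exponential in $n^2$.

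McGregor and Vu [16] considered arbitrary networks. Their main theorem says that $\tilde\Theta(nk^d)$ space is necessary and sufficient to decide whether $\mathcal E_p(G)=0$. They also gave two estimation algorithms. One stores all $nk^{d+1}$ conditional probabilities and returns a $(1\pm\varepsilon)$-approximation. The other uses $\tilde O(\mathrm{poly}(n)k^d)$ space and approximates $\mathcal E_1(G)$ within a factor $O(n)$. Later work sketches individual values of $\mathcal P_G$ [14] and maintains the parameters over distributed streams [18]. To our knowledge, the gap between $k^d$ and $k^{d+1}$ for estimating the error has remained open in both norms.

In this paper we determine the exponent of $k$ in both norms.

### 1.1 Our Results

1. *Estimating $\ell_1$ Error in the Space Needed for Testing.* For every network and every integer $r\ge1$, we compute a $(1\pm\varepsilon)$-approximation of $\mathcal E_1(G)$ in $2r+4$ passes and $\tilde O(nk^d+\varepsilon^{-2}n^{1+1/r})$ space (Theorem 1). The reduction in [16, Theorem 5] shows that testing in $s$ passes needs $\Omega(nk^d/s)$ space. For $r=\lceil\log n\rceil$ and $\varepsilon\ge k^{-d/2}$, our bound is therefore optimal up to logarithmic factors.

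2. *Estimating $\ell_1$ Error in One Pass.* Let $\lambda=n\log(mnk/\varepsilon)$. For every integer $r\ge1$, one pass and $k^dm^{1/r}\varepsilon^{-O(1)}\lambda^{O(r)}$ space suffice. For $r=n$ the factor $m^{1/r}$ disappears (Theorem 2). For constant $n$ and $\varepsilon$, this matches the $\Omega(k^d)$ bound of [16, Proposition 1]. With two passes, $k^d\,\mathrm{poly}(\lambda/\varepsilon)$ space suffices (Corollary 1). We do not know whether this last bound is attainable in one pass for every network.

3. *Lower Bounds for Estimation.* For every fixed $p>1$, approximating $\mathcal E_p(G)$ within any constant factor needs $\Omega(nk^{d+1})$ space. This holds for one pass when $d=1$ and for any constant number of passes when $d\ge2$ (Proposition 2 and Theorem 3). Hence the $\ell_2$ algorithm of [16] is optimal in $n,k,d$. For $p=1$, one pass needs $\Omega(nk^d\min\{k,\varepsilon^{-2}\})$ space (Theorem 4), so Theorem 1 cannot hold with a single pass.

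Our algorithms start from the decomposition of the error into $n$ local errors in [16, Theorem 2]. Adding the norms of the local errors loses a factor $n$, because they can cancel. We sample from the local errors and measure the cancellation.

Importance sampling from a coordinate-wise upper bound has been used to approximate the total variation distance between explicitly given distributions [7, 4]. Here the parameters of $\mathcal P_G$ do not fit in memory. Our sketches build on precision sampling [3], block heavy hitters [2], and the product sign sketches of [9].

### 1.2 Notation

Variables are numbered so that parents precede children. For a string $z$, we write $z_{\le j}$ and $z_{<j}$ for its prefixes and $z^-$ for $z$ without its last symbol. We write $\mathcal P(z)$ and $\mathcal P_G(z)$ for the probability of starting with $z$. The value $K_j(z)$ is defined whenever $|z|\ge j$. Put $a_+=\max\{a,0\}$.

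If a parent value never occurs in the stream, we let the corresponding conditional distribution be the point mass on $1$. This choice does not affect $\mathcal E_1(G)=2\sum_x(\mathcal P(x)-\mathcal P_G(x))_+$, and our lower bounds never invoke it.

Space is measured in bits, and $\tilde O$ hides factors polynomial in $\log(mnk/\varepsilon)$. We assume $k\ge2$ and $0<\varepsilon<1$. The graph $G$ and the length $m$ are known, and all passes see the same order. Algorithms succeed with probability at least $2/3$, which can be amplified by taking medians. An $\alpha$-approximation of $v$ is a number in $[v/\alpha,\alpha v]$. As with the $(1\pm\varepsilon)$-approximation in [16], post-processing may take time exponential in $n$. Its space is counted.

## 2 Algorithms for Estimating $\mathcal E_1(G)$

Throughout this section $\mathcal E=\mathcal E_1(G)$. We first obtain a coarse estimate, which the later algorithms use for normalization.

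### 2.1 $O(n)$-Approximation using $\tilde O(nk^d)$ Space

For $z\in[k]^i$ and $x\in[k]^n$, define the local errors

$$\Delta_i(z)=\mathcal P(z)-\mathcal P(z^-)K_i(z),\qquad D_i(x)=\Delta_i(x_{\le i})\prod_{j>i}K_j(x).$$

Let $\tau_i=\|\Delta_i\|_1=\|D_i\|_1$. Every nonzero value of $\Delta_i$ has magnitude at least $m^{-2}$. For an interval $I=\{s,\dots,e\}$, define a distribution on $[k]^e$ by $\mathcal P_I(z)=\mathcal P(z_{<s})\prod_{j\in I}K_j(z)$. The next lemma is the argument of [16, Theorem 2], stated for intervals.

**Lemma 1.** *We have $\mathcal P-\mathcal P_G=\sum_iD_i$, and $\sum_{z\in[k]^e}|\mathcal P(z)-\mathcal P_I(z)|\le2\mathcal E$ for every interval $I=\{s,\dots,e\}$. In particular, $\max_i\tau_i/2\le\mathcal E\le\sum_i\tau_i$.*

*Proof.* The sum of the $D_i$ telescopes. Taking marginals does not increase $\ell_1$ distance, so on $[k]^e$ the distance from $\mathcal P$ to $\mathcal P_G$ is at most $\mathcal E$. The distance there from $\mathcal P_G$ to $\mathcal P_I$ equals the distance from $\mathcal P_G$ to $\mathcal P$ on $[k]^{s-1}$, which is also at most $\mathcal E$. ∎

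View $\Delta_i$ as a matrix with rows $y\in[k]^{i-1}$ and columns $a\in[k]$, and let $\rho_i(y)$ be the $\ell_1$ norm of row $y$. The *block* $\Delta_{i,c}$ consists of the rows in which the parents of $X_i$ have value $c$. Let $\tau_{i,c}$ be its entrywise $\ell_1$ norm.

A *query* to a matrix $M$ is a number $\alpha^{\mathsf T}M\beta$, where $\alpha,\beta$ are integer vectors fixed before the pass. If $m_c>0$ observations have parent value $c$, then

$$m\,\alpha^{\mathsf T}\Delta_{i,c}\beta=\sum\alpha(x^t_{<i})\beta(x^t_i)-\frac1{m_c}\Big(\sum\alpha(x^t_{<i})\Big)\Big(\sum\beta(x^t_i)\Big),\tag{1}$$

where the sums range over these observations. Thus a query to a block costs four counters, and a query to $\Delta_i$ costs at most $4k^d$ counters.

Let $N$ be a large power of two. A *hash* is a $\Lambda$-wise independent function with values uniform in $\{1/N,2/N,\dots,1\}$, where $\Lambda=2\log_2N$. For $p\in[0,1]$, a hash value is at most $p$ with probability in $[p-1/N,p]$. We use the standard $\ell_1$ sketch.

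**Fact 1** ([8, 12]). *There is a random integer matrix $S$ whose number of rows, entry length and seed length are $\mathrm{poly}(\eta^{-1}\log N)$, with the following property. For each fixed $v\in\mathbb R^N$, the vector $Sv$ yields a $(1\pm\eta)$-approximation of $\|v\|_1$ with probability at least $1-1/N$.*

The estimator takes medians of absolute values of Cauchy projections, so $v$ need not be integral.

**Lemma 2.** *Let $M$ have at most $N$ rows and columns, row norms $\rho(y)$, and $\tau=\sum_y\rho(y)$. Let $U$ be a hash on the rows and let $0<\eta<1$. Each of the following can be computed with probability at least $1-1/N$.*

*(a) Numbers $\hat\rho(y)$ with $|\hat\rho(y)-\rho(y)|\le\eta(\rho(y)+U(y)\tau)$ for all $y$, using $\mathrm{poly}(\eta^{-1}\log N)$ queries.*

*(b) A number $\hat\tau\in[\tau,C_0\tau]$, where $C_0=1088$, using $\mathrm{poly}(\log N)$ queries.*

*(c) All entries of $M$ within additive error $\eta\tau$, using $O(\eta^{-2}\log N)$ queries.*

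*The seed lengths obey the same bounds, up to a factor $O(\log N)$.*

*Proof.* If $\tau=0$, all the estimates below are zero, so assume $\tau>0$.

(a) For each power of two $\theta\in[1/N,1]$, let

$$Y_\theta=\sum_{y:\,U(y)\le\theta}\min\{1,\rho(y)/(\theta\tau)\}.$$

This is a sum of $\Lambda$-wise independent variables in $[0,1]$, and its mean is at most $1$. Expand $\mathbb E[Y_\theta^\Lambda]$ and group the terms by their pattern of equal indices. Each of the at most $\Lambda^\Lambda$ patterns contributes at most $1$. Hence $\Pr[Y_\theta>2\Lambda]\le N^{-2}$. Condition on $Y_\theta\le2\Lambda$ for all $\theta$.

For each $\theta$, distribute the rows with $U(y)\le\theta$ pairwise independently among at least $64\Lambda/\eta$ buckets. Apply Fact 1 to the sum of the rows in each bucket. Each coordinate of such a sketch is a query.

To estimate $\rho(y)$, use the bucket of $y$ for the least $\theta\ge U(y)$. With probability at least $7/8$, the other rows in this bucket contribute at most $\eta/4$ to $Y_\theta$. None of their contributions is then truncated, so their total norm is at most $\eta\theta\tau/4\le\eta U(y)\tau/2$. The estimate therefore has the stated accuracy with probability at least $3/4$. Take the median of $O(\log N)$ repetitions with the same $U$.

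(b) Let $Y=\max_y\rho(y)/U(y)$. A union bound gives $\Pr[Y>16\tau]\le1/16$. If some row has norm at least $\tau/32$, then $Y\ge\tau/32$. Otherwise, the number of rows with $U(y)\le32\rho(y)/\tau$ has mean at least $31$, and Chebyshev's inequality gives $\Pr[Y<\tau/32]\le1/31$.

By (a) with $\eta=1/128$, the value $\max_y\hat\rho(y)/U(y)$ lies in $[\tau/64,17\tau]$ with probability at least $3/4$. Multiply it by $64$ and take the median of $O(\log N)$ independent copies.

(c) Let $\alpha,\beta$ be independent vectors of pairwise independent uniform signs. Then $\alpha(y)\beta(a)\,\alpha^{\mathsf T}M\beta$ has mean $M_{ya}$ and second moment $\|M\|_2^2\le\tau^2$. Take a median of means. ∎

If $k^d\ge m$, the whole stream fits in $\tilde O(nk^d)$ space. We may thus assume $k^d<m$, so that a parent value takes $O(\log m)$ bits.

For the rest of this subsection and in Section 2.2, we name prefixes by random polynomial fingerprints of $O(\log(mnk))$ bits. With probability $0.99$, these distinguish all prefixes of equal length that occur in the stream. We take $N$ to be a sufficiently large polynomial in $mnk/\varepsilon$.

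**Proposition 1.** *In one pass and $\tilde O(nk^d)$ space, with probability $0.98$, we can compute $\hat\tau_{i,c}\in[\tau_{i,c},C_0\tau_{i,c}]$ for all $i,c$. Their sum $V$ satisfies*

$$\mathcal E\le\sum_i\tau_i\le V\le2C_0n\,\mathcal E.\tag{2}$$

*Proof.* Apply Lemma 2(b) to every block using (1), and then apply Lemma 1. ∎

### 2.2 $(1+\varepsilon)$-Approximation using $\tilde O(nk^d+n/\varepsilon^2)$ Space

**Theorem 1.** *For every network $G$ and integer $r\ge1$, a $(1\pm\varepsilon)$-approximation of $\mathcal E_1(G)$ can be computed in $2r+4$ passes and $\tilde O(nk^d+\varepsilon^{-2}n^{1+1/r})$ space. In particular, $O(\log n)$ passes and $\tilde O(nk^d+n/\varepsilon^2)$ space suffice.*

For a stream position $t$ and an interval $I$, define

$$\theta_j(t)=\frac{\mathcal P(x^t_{<j})K_j(x^t)}{\mathcal P(x^t_{\le j})},\qquad \phi_I(t)=\Big(1-\prod_{j\in I}\theta_j(t)\Big)_+ .$$

The product telescopes, so the average of $\phi_I(t)$ over $t$ equals $\sum_z(\mathcal P(z)-\mathcal P_I(z))_+$. By Lemma 1,

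$$\frac1m\sum_t\phi_I(t)\le\mathcal E,\qquad \frac1m\sum_t\phi_{[n]}(t)=\frac{\mathcal E}2.\tag{3}$$

We may assume $n\ge2$ and $r\le\lceil\log_2n\rceil$. Arrange intervals in a tree of depth $r$ with root $[n]$ and the singletons as leaves, so that each interval is partitioned by its at most $\lceil n^{1/r}\rceil$ children. Since $(1-ab)_+\le(1-a)_++(1-b)_+$ for $a,b\ge0$,

$$\phi_I(t)\le\sum_{I'\text{ child of }I}\phi_{I'}(t).\tag{4}$$

The algorithm samples positions at the leaves and thins the sample as it moves up the tree, in the manner of merge-and-reduce. Evaluating $\phi_I(t)$ takes $O(|I|)$ counters. This is affordable because few samples reach the long intervals.

In the first pass, compute $w_{i,c}=2\hat\tau_{i,c}$ and $W=\max_i\sum_cw_{i,c}\le4C_0\mathcal E$. If $W=0$, return $0$. Fix one independent sketch from Fact 1. With high probability, it assigns every row $y$ of every $\Delta_i$ a number $w_i(y)\in[\rho_i(y),2\rho_i(y)]$. We compute these numbers only when they are needed.

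Let $H=\lceil C\varepsilon^{-2}\rceil$ for a large constant $C$, and let $R=64C_0H$. A *guess* is a power of two $w\in[W,16C_0]$. There are $O(\log m)$ guesses. For each guess and each $i$, run $R$ independent trials of the following form, all in parallel.

1. Choose the block $c$ with probability $w_{i,c}/w$. With the remaining probability, stop.
2. Using a fresh hash $U$, select every row $y$ of the block with $U(y)\le w_i(y)/w_{i,c}$.
3. For each selected $y$, use a fresh hash $U'$ to select every $a$ with $U'(a)\le\Delta_i(y,a)_+/w_i(y)$.
4. For each selected $(y,a)$, choose a uniform position $t$ with $x^t_{\le i}=(y,a)$. Place a token labelled $t$ on the leaf $\{i\}$.
5. Move each token up one level at a time. A token labelled $t$ enters $I$ with probability $\phi_I(t)/\sum_{I'\text{ child of }I}\phi_{I'}(t)$, and is discarded otherwise. This is a probability by (4).

Let $Z_w$ be the number of tokens of guess $w$ that reach the root. Return $2wZ_w/R$ for the largest $w$ with $Z_w\ge H$.

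*Proof.* Condition on valid fingerprints and valid numbers $w_{i,c}$ and $w_i(y)$.

*Expectation.* Suppose first that hashes fall below each threshold with exactly the nominal probability. Then a trial for $i$ creates, in expectation,

$$\frac{\Delta_i(x^t_{\le i})_+}{w\,m\,\mathcal P(x^t_{\le i})}=\frac{\phi_{\{i\}}(t)}{mw}$$

tokens labelled $t$. Every nonzero threshold is $\Omega(m^{-2})$, so the discreteness of the hashes multiplies this by a factor in $[1-\varepsilon/4,1]$. By induction up the tree, the expected number of tokens labelled $t$ that reach $I$ is $R\phi_I(t)/(mw)$ times a factor in the same range. By (3),

$$\mu_w:=\mathbb E[Z_w]\in\Big[1-\frac\varepsilon4,\,1\Big]\cdot\frac{R\mathcal E}{2w}.\tag{5}$$

*Variance.* Call a count $Y$ *$\kappa$-tame* if $\mathbb E[Y]\le1$ and $\mathbb E[Y^2]\le\kappa\,\mathbb E[Y]$. The indicator that a given token reaches the root is $1$-tame.

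Suppose items are selected pairwise independently, with probabilities summing to at most $1$, and each selected item independently yields a $\kappa$-tame count. Then the total $Y$ satisfies $\mathbb E[Y^2]\le\kappa\,\mathbb E[Y]+\mathbb E[Y]^2$, so it is $(\kappa+1)$-tame. This applies to Step 3 and then to Step 2. Step 1 only takes a mixture. Each trial therefore contributes a $3$-tame count, and $\mathrm{Var}[Z_w]\le3\mu_w$.

*Choice of the guess.* There is a guess $w_0\in[4C_0\mathcal E,8C_0\mathcal E)$, and (5) gives $\mu_{w_0}\ge2H$. For guesses $w\ge w_0$, Chebyshev's inequality gives

$$\Pr[Z_w\ge H]\le\frac{12\mu_w}{H^2}\quad\text{if }\mu_w<\frac H2,\qquad \Pr\Big[|Z_w-\mu_w|>\frac{\varepsilon\mu_w}2\Big]\le\frac{12}{\varepsilon^2\mu_w}\quad\text{otherwise.}$$

Since $\mu_{2w}\le\frac23\mu_w$, these probabilities sum to $O(1/(\varepsilon^2H))\le0.01$. If none of the events occurs, then $Z_{w_0}\ge H$, and the chosen guess has $w\ge w_0$ and $\mu_w\ge H/2$. By (5), the output is $(1\pm\varepsilon)\mathcal E$.

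*Passes.* Suppose we know a bound $\bar\tau\ge\tau$ in Lemma 2(a). Take $\eta=1/8$ and list the rows with $\hat\rho(y)\ge U(y)\bar\tau/4$. When the sketch succeeds, the list contains every row with $U(y)\le2\rho(y)/\bar\tau$. It is contained in the set of rows with $U(y)\le9\rho(y)/\bar\tau$, whose expected size is at most $9$.

In pass 2, each trial applies this to its block with $\bar\tau=w_{i,c}$. In pass 3, it computes $w_i(y)$ for each listed row, which completes Step 2. In the same pass it sketches each listed row, viewed as a matrix with one column, and lists symbols using $\bar\tau=w_i(y)$. In pass 4, it computes $\Delta_i(y,a)$ exactly for the listed pairs and draws their positions by reservoir sampling.

Each level of Step 5 takes two passes. Consider a token $t$ that is about to enter $I$. In the first pass it records, for each $j\in I$, the fingerprints of $x^t_{<j}$ and $x^t_{\le j}$ and the values in $x^t$ of $X_j$ and its parents. In the second pass it counts their occurrences. This determines $\theta_j(t)$ for all $j\in I$.

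*Space.* Pass 1 uses $\tilde O(nk^d)$ space. Passes 2–4 use $\tilde O(1)$ expected space per trial. For a guess $w\ge w_0$, inequality (3) shows that each interval receives at most $R$ tokens in expectation. A token about to enter $I$ uses $\tilde O(|I|)$ space, so each level uses $\tilde O(Rn^{1+1/r})$ expected space.

Abandon a guess, setting $Z_w=0$, if it exceeds these bounds by a sufficiently large polylogarithmic factor. By Markov's inequality, with probability $0.99$ no guess $w\ge w_0$ is abandoned while all sketches are correct. Only $\mathrm{poly}(n/\varepsilon)\cdot\tilde O(1)$ sketches are created after the first pass, and each fails with probability at most $1/N$. A union bound finishes the proof. ∎

### 2.3 $(1+\varepsilon)$-Approximation using a Single Pass

**Theorem 2.** *Let $\lambda=n\log_2(mnk/\varepsilon)$. For every network $G$ and integer $r\ge1$, a $(1\pm\varepsilon)$-approximation of $\mathcal E_1(G)$ can be computed in one pass and*

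$$k^d\,m^{1/r}\,\varepsilon^{-O(1)}\lambda^{O(r)}$$

*space. It can also be computed in one pass and $k^d\varepsilon^{-O(1)}\lambda^{O(n)}$ space. The implied constants are absolute.*

With one pass, a sample is identified only after the stream has ended, yet we must evaluate the other local errors at it. We therefore use the same hashes for sampling and for sketching, so that the sketches are most precise at the sampled points. Each round of sampling multiplies the space by $\mathrm{poly}(\lambda)$.

To limit the number of rounds, each round extends the sample until its probability has dropped by a factor of about $b$. After about $\log_bm$ rounds, the sample is either complete or unlikely to be a prefix of any observation. Once it is not such a prefix, all its remaining local errors are zero.

**Parameters.** Let $\varepsilon_0=\varepsilon/(10C_0n^2)$. For the first bound we may assume $r<n$. Take $J=3r$, and let $b$ be the least power of two with $2m(2/b)^J\le\varepsilon_0$. Then $b^3=O((m/\varepsilon_0)^{1/r})$. For the second bound take $J=n$ and $b=1$. In both cases put

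$$h=J+2,\quad R=\Big\lceil\frac{100n3^h}{\varepsilon_0^2}\Big\rceil,\quad \delta=\frac1{100nR},\quad \eta=\frac{\delta\varepsilon_0}{Chn^2},\quad N=2^{\lceil C'\lambda\rceil},$$

where $C$ and then $C'$ are sufficiently large constants. From now on prefixes are written in full.

During the pass, we compute $V$ by an independent copy of Proposition 1, and we condition on (2). If $V=0$ we return $0$. We also keep a Misra–Gries summary [17] with $\lceil b/\eta\rceil$ counters for each variable and parent value. These deterministic summaries give numbers $\tilde K_j\ge0$ with $K_j-\eta/b\le\tilde K_j\le K_j$.

**The quantity to be sampled.** By Lemma 1, $\mathcal E=\sum_i\gamma_i$, where

$$\gamma_i=\Big\|\sum_{j\ge i}D_j\Big\|_1-\Big\|\sum_{j>i}D_j\Big\|_1 .$$

Since $\Delta_1=0$, we have $\gamma_1=0$. Fix $i\ge2$. For $|z|\ge i-1$, let $q(z)$ be the sum of $|D_i(x)|/V$ over the tuples $x$ extending $z$. Thus $q(y)=\rho_i(y)/V$ for $|y|=i-1$, and

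$$q(z)=\frac{|\Delta_i(z_{\le i})|}V\prod_{i<j\le|z|}K_j(z)\qquad\text{for }|z|\ge i.$$

For $|z|\ge i$ with $q(z)>0$, define

$$\psi_j(z)=\frac{\Delta_j(z_{\le j})}{Vq(z_{\le j})},\qquad \varphi(z)=\Big|\sum_{j=i}^{|z|}\psi_j(z)\Big|-\Big|\sum_{j=i+1}^{|z|}\psi_j(z)\Big|.$$

Since $\psi_i=\pm1$, we have $|\varphi|\le1$. For a full tuple $x$ we have $\psi_j(x)=D_j(x)/|D_i(x)|$. Tuples with $D_i(x)=0$ contribute nothing to $\gamma_i$, so

$$\gamma_i/V=\sum_{x\in[k]^n:\,q(x)>0}q(x)\varphi(x).\tag{6}$$

**The sampling tree.** If $z$ extends $u$, write $K(z|u)=\prod_{|u|<j\le|z|}K_j(z)$, and define $\tilde K(z|u)$ likewise. Call $z$ *open for $u$* if $|z|<n$ and $\tilde K(z|u)\ge1/b$. In particular, $u$ is open for itself when $|u|<n$. At most $b$ strings of each length are open for $u$. For such a string every factor is at least $1/b$, so

$$(1-n\eta)K(z|u)\le\tilde K(z|u)\le K(z|u).\tag{7}$$

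The root of the tree is the empty string, for which we set $q=1$. Each node has the following *candidates*.

1. The candidates of the root are the strings of length $i-1$.
2. The candidates of a node in generation 1 are its one-symbol extensions.
3. Let $u$ be in one of the generations $2,\dots,h-1$, with $|u|<n$. Its candidates are the strings $z$ such that $z^-$ is open for $u$ and $z$ is not.

The children of $u$ are its candidates with $q>0$. The *leaves* are the nodes of length $n$ and the nodes in generation $h$. Every tuple with $q>0$ extends exactly one leaf. For a candidate $z$ of $u$, put $p(z)=q(z)/q(u)$. These numbers sum to at most $1$ over the candidates of $u$.

**A trial.** Let $U_1$ be a hash on $[k]^{i-1}$. For $2\le g\le h$, let

$$U_g(z)=F_g\big(|z|,\ \pi_g(z^-),\ z_{|z|}\big),$$

where $F_g$ is a hash and $\pi_g$ is a pairwise independent uniform map from strings to $[b]$. All these functions are independent. The root is *live*. A node $z$ in generation $g$ is live if its parent is live and $U_g(z)\le p(z)$. The value of the trial is

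$$Z=\sum_{\text{live leaves }z}\varphi(z).$$

The algorithm approximates $R$ independent values of $Z$ for each $i$. It returns $V$ times the sum over $i$ of their averages. We first analyze $Z$ and then show how to approximate it.

**Lemma 3.** *We have $|\mathbb E[Z]-\gamma_i/V|\le2\varepsilon_0$ and $\mathbb E[Z^2]\le3^h$.*

*Proof.* If a leaf $z$ is not a prefix of any observation, then $\Delta_j(x_{\le j})=0$ for all $j>|z|$ and all $x$ extending $z$. Hence $\varphi(x)=\varphi(z)$ whenever such an $x$ has $q(x)>0$.

A node $z$ in generation at least $3$, with parent $u$ and $|z|<n$, has $\tilde K(z|u)<1/b$. Thus $p(z)=K(z|u)\le1/b+n\eta/b\le2/b$. Every leaf of length less than $n$ therefore has $q(z)\le(2/b)^J$, and at most $m$ leaves are prefixes of observations. By (6), the sum $\sum_{\text{leaves}}q(z)\varphi(z)$ differs from $\gamma_i/V$ by at most $2m(2/b)^J\le\varepsilon_0$ under the first choice of parameters. Under the second choice, all leaves have length $n$ and there is no difference.

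Every nonzero $p(z)$ is at least $2^{-O(\lambda)}$. For large $C'$, a node $z$ is therefore live with probability in $[(1-\varepsilon_0)q(z),q(z)]$. This proves the first assertion.

For the second, let $Y_u$ be the number of children $z$ of $u$ with $U_g(z)\le p(z)$, where $g$ is their generation. In generations 1 and 2, siblings have pairwise independent values. In later generations, condition on $\pi_g$. Two siblings then have independent values unless they have the same length, the same last symbol and the same value of $\pi_g$. A child has at most $b$ siblings with its length and last symbol, and each of them collides with it under $\pi_g$ with probability $1/b$. Hence

$$\mathbb E[Y_u^2]\le\sum_zp(z)\Big(1+\sum_{z'}p(z')+b\cdot\frac1b\Big)\le3.$$

Condition on the earlier generations, and carry each live leaf forward with $Y_u=1$. By Cauchy–Schwarz, the second moment of the number of live nodes grows by a factor of at most $3$ per generation. Since $|\varphi|\le1$, we get $\mathbb E[Z^2]\le3^h$. ∎

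**Lemma 4.** *In one pass and $k^db^3\varepsilon^{-O(1)}\lambda^{O(h)}$ space, we can compute $\hat Z$ such that $|\hat Z-Z|\le\varepsilon_0$ with probability at least $1-4\delta$.*

*Proof.* We keep three families of sketches. None of them needs $V$ during the pass.

First, Lemma 2(a) applied to $\Delta_i$ with the hash $U_1$ gives, for all $y$,

$$|\hat\rho_i(y)-\rho_i(y)|\le\eta\big(\rho_i(y)+U_1(y)V\big).\tag{8}$$

Second, for each $g\ge3$, each $j$, each parent value $c$ of $X_j$ and each $\beta\in[b]$, apply Lemma 2(a) to the conditional distribution of $X_j$ given $c$. View it as a matrix with one column and use the hash $a\mapsto F_g(j,\beta,a)$. Each query costs two counters. For all $z\in[k]^j$, this gives

$$|\hat K^g_j(z)-K_j(z)|\le\eta\big(K_j(z)+U_g(z)\big).\tag{9}$$

Third, call $\sigma=(j_1<\dots<j_g)$ a *schedule* if $2\le g\le h$, $j_1=i-1$, $j_2=i$ and $j_g\le n$. For $j_g\le j\le n$, define the matrix

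$$M^\sigma_j(z)=\omega_\sigma(z)\Delta_j(z),\qquad \omega_\sigma(z)=\prod_{s=1}^g\big\lceil1/U_s(z_{\le j_s})\big\rceil .$$

A query to $M^\sigma_j$ is a sum of at most $b$ queries to $\Delta_j$. Indeed, if $j>j_g$, then $\omega_\sigma$ depends only on the row $z^-$. If $j=j_g$, split the rows by the value of $\pi_g(z^-)$. On each part, the last factor of $\omega_\sigma$ depends only on the column and the other factors depend only on the row.

There are at most $\Gamma=(n+1)^h$ pairs $(\sigma,j)$. With $L=2+\ln N$, independence of the $U_s$ gives $\mathbb E[\omega_\sigma(z)]\le L^h$. By Markov's inequality, with probability at least $1-\delta$, all the matrices satisfy $\|M^\sigma_j\|_1\le\Gamma L^hV/\delta$. Apply Lemma 2(c) with accuracy $\zeta=\eta\delta/(b\Gamma L^h)$ and divide by $\omega_\sigma(z)$. For all $\sigma,j,z$, we obtain

$$|\hat\Delta^\sigma_j(z)-\Delta_j(z)|\le\frac{\eta V}b\prod_{s=1}^gU_s(z_{\le j_s}).\tag{10}$$

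We have used Lemma 2 at most $2^{O(\lambda)}$ times, and $\delta\ge2^{-O(\lambda)}$. For large $C'$, the bounds (8)–(10) therefore hold together with probability at least $1-2\delta$.

*Finding the live nodes.* After the pass, we explore the tree depth first. Let $u$ be live and let $z$ be a candidate of $u$, in generation $g$. Define

$$\hat p(z)=\begin{cases}\hat\rho_i(z)/V&g=1,\\ |\hat\Delta_i^{(i-1,i)}(z)|/\hat\rho_i(u)&g=2,\\ \tilde K(z^-|u)\,\hat K^g_{|z|}(z)&g\ge3.\end{cases}$$

With $\xi=4n\eta$, in each case

$$|\hat p(z)-p(z)|\le\xi\big(p(z)+U_g(z)\big).\tag{11}$$

For $g=1$ this is (8), and for $g\ge3$ it follows from (7) and (9). For $g=2$, liveness of $u$ gives $U_1(u)V\le\rho_i(u)$. The denominator is then $(1\pm2\eta)\rho_i(u)$ by (8), and the numerator has error at most $\eta\rho_i(u)U_2(z)$ by (10).

We declare $z$ live if $U_g(z)\le\hat p(z)$. By (11), a wrong decision requires $p(z)>0$ and $|U_g(z)-p(z)|\le3\xi p(z)$. This last event has probability at most $6\xi p(z)+1/N\le7\xi p(z)$, and it is independent of whether $u$ is live. Each generation has at most one live node in expectation. So the event occurs at some child of a live node with probability at most $7h\xi\le\delta$.

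Outside this event, we find exactly the live nodes. For each live node $u$, the product $\hat q(u)$ of the values $\hat p$ along its path is $(1\pm O(h\xi))q(u)$, by (11).

*Evaluating the live leaves.* Let $z$ be a live leaf and let $i\le j\le|z|$. Let $u$ be the last node on its path with $|u|\le j$, and let $\sigma$ list the lengths of the non-root nodes on the path to $u$. Either $z_{\le j}=u$ or $z_{\le j}$ is open for $u$. In both cases $q(z_{\le j})\ge q(u)/b$.

Since $u$ is live, the product in (10) is at most $q(u)$. Consequently

$$|\hat\Delta^\sigma_j(z_{\le j})-\Delta_j(z_{\le j})|\le\eta Vq(z_{\le j}).$$

By (7), $\hat q(u)\tilde K(z_{\le j}|u)=(1\pm O(h\xi))q(z_{\le j})$. Dividing, we estimate $\psi_j(z)$ with error $O(h\xi)(1+|\psi_j(z)|)$. Substitute these estimates into $\varphi$ to obtain $\hat Z$. Then $|\hat Z-Z|=O(h\xi)\,\Psi$, where

$$\Psi=\sum_{\text{live leaves }z}\ \sum_{j=i}^{|z|}\big(1+|\psi_j(z)|\big).$$

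For each $j$, grouping the leaves by their first $j$ symbols gives

$$\sum_{\text{leaves }z:\,|z|\ge j}q(z)|\psi_j(z)|\le\tau_j/V\le1.$$

Hence $\mathbb E[\Psi]\le2n$, and $\Psi\le2n/\delta$ with probability at least $1-\delta$. The error is then $O(hn^2\eta/\delta)\le\varepsilon_0$.

*Space.* We have $1/\eta=2^{O(h)}\mathrm{poly}(n/\varepsilon)$ and $\Gamma L^h=\lambda^{O(h)}$. The third family makes $O(\Gamma b\zeta^{-2}\log N)$ queries to the matrices $\Delta_j$, each costing $k^d\mathrm{poly}(\lambda)$ bits. This is within the stated bound. So are the first two families and the Misra–Gries summaries, which use $k^db\,\mathrm{poly}(\lambda/\eta)$ bits. The search stores one path and a running sum, kept to $\mathrm{poly}(\lambda)$ bits of precision. ∎

*Proof of Theorem 2.* By Lemma 3 and Chebyshev's inequality, the average of the $R$ values of $Z$ for index $i$ is within $3\varepsilon_0$ of $\gamma_i/V$, except with probability $1/(100n)$. By Lemma 4, all trials are computed within $\varepsilon_0$, except with probability $4nR\delta=0.04$. By (2), the total error is then at most $4n\varepsilon_0V\le\varepsilon\mathcal E$. There are at most $nR=2^{O(h)}\mathrm{poly}(n/\varepsilon)$ trials. Substituting the two choices of $J$ and $b$ into Lemma 4 gives the two space bounds. ∎

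With a second pass, two generations are enough. We use the increments of the distance between prefix marginals; a related estimator for explicit product distributions appears in [1].

**Corollary 1.** *A $(1\pm\varepsilon)$-approximation of $\mathcal E_1(G)$ can be computed in two passes and $k^d\,\mathrm{poly}(\lambda/\varepsilon)$ space.*

*Proof.* Let $v_i(z)=\mathcal P(z)-\mathcal P_G(z)$ on $[k]^i$. Then $v_i(z)=v_{i-1}(z^-)K_i(z)+\Delta_i(z)$. Hence

$$\|v_i\|_1-\|v_{i-1}\|_1=V\sum_{z\in[k]^i:\,q(z)>0}q(z)\chi(z),\qquad \chi(z)=\frac{|v_i(z)|-|v_{i-1}(z^-)|K_i(z)}{|\Delta_i(z)|}\in[-1,1].$$

These increments sum to $\mathcal E$. Run the trials with $J=0$ and $b=1$, so that all leaves have length $i$. The first pass finds the live leaves as in Lemma 4. With probability $0.99$ there are at most $100nR$ of them. The second pass computes $\chi$ exactly at each, using $O(n)$ counters. The bounds on liveness probabilities and on the second moment in Lemma 3 apply with $\chi$ in place of $\varphi$, and the proof concludes as for Theorem 2. ∎

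## 3 Lower Bounds for Estimating $\mathcal E_p(G)$

We now show that the factor $k$ cannot be saved for any $p>1$, and that for $p=1$ a single pass cannot save it at high accuracy.

We reduce from two communication problems over a universe of size $\nu$. In both, Alice holds a set $S$. In INDEX, Bob holds one element and must decide from one message whether it lies in $S$. In DISJ, Bob holds a set $T$ and the players must decide whether $S\cap T=\emptyset$. With public randomness and any constant error below $1/2$, INDEX needs $\Omega(\nu)$ bits [13], and DISJ needs $\Omega(\nu)$ bits for any number of rounds [11]. An $s$-pass algorithm gives a protocol in which its memory is sent $2s-1$ times. For DISJ, the players first exchange the sizes of their sets, which will determine $m$.

For $p>1$, a distribution with only small atoms has a small $\ell_p$ norm. We will keep all atoms of $\mathcal P$ small and let the input decide whether $\mathcal P_G$ has a large one.

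Start with a network $G_0$ and a stream for it, whose tuples we call *records*. Let $\mathcal Q$ be the distribution that $G_0$ fits to the records, and assume that $\mathcal Q$ reaches only parent values that occur in them. Let $\mathcal F_1,\mathcal F_2$ be events, each determined by a single variable, such that no record lies in both.

Form $G$ by giving each of these two variables $\kappa$ new children. Replace each record by $k^{2\kappa}$ tuples, one for each $(u_1,u_2)\in[k]^\kappa\times[k]^\kappa$. In that tuple, the $l$th group of children equals $(1,\dots,1)$ if the record lies in $\mathcal F_l$, and equals $u_l$ otherwise.

**Lemma 5.** *If $\mathcal Q(\mathcal F_1\cap\mathcal F_2)=0$, then $\mathcal E_p(G)\le2k^{-\kappa(1-1/p)}$. In general, $\mathcal E_p(G)\ge\mathcal Q(x)$ for every $x\in\mathcal F_1\cap\mathcal F_2$.*

*Proof.* Under both $\mathcal P$ and $\mathcal P_G$, given the old variables, the $l$th group is constant on $\mathcal F_l$ and uniform outside it. In the first case, all atoms of both distributions therefore have mass at most $k^{-\kappa}$. Each then has $\ell_p$ norm at most $k^{-\kappa(1-1/p)}$. For the second assertion, the tuple $(x,1,\dots,1)$ has mass $\mathcal Q(x)$ under $\mathcal P_G$ and mass $0$ under $\mathcal P$. ∎

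The next two reductions have at most $M=5n^2k^{d+2}$ records. In each, either $\mathcal Q(\mathcal F_1\cap\mathcal F_2)=0$, or this event contains an atom of mass at least $M^{-3}/2$. Let $\kappa$ be the least integer with $k^{\kappa(1-1/p)}>4\alpha^2M^3$. By Lemma 5, an $\alpha$-approximation distinguishes the two cases.

For fixed $p>1$, we have $\kappa=O(d+\log_k(\alpha n))$, and the stream has length $(\alpha nk^d)^{O(1)}$. If

$$n\ge C_p\,(d+\log_k\alpha)\tag{12}$$

for a sufficiently large constant $C_p$, then $2\kappa+d+2\le n/2$. Both reductions use $\ell=\lfloor n/8\rfloor$ and are padded to $n$ variables with isolated constant variables.

**Proposition 2.** *Fix $p>1$. Let $d=1$, $k\ge5$ and $\alpha\ge1$, and assume (12). There is a network on $n$ variables with in-degree $1$ for which every single-pass $\alpha$-approximation of $\mathcal E_p(G)$ needs $\Omega(nk^2)$ space.*

*Proof.* Let $G_0$ be the path $Z_0\to\dots\to Z_{2\ell+1}$. Reserve four symbols $\mathsf{pre},\mathsf{post},\mathsf{src},\mathsf{snk}$. The universe for INDEX consists of the triples $(j,u,v)$ with $j\in[\ell]$ and $u,v$ unreserved.

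For each $(j,u,v)\in S$, Alice creates the record

$$(\mathsf{pre},\dots,\mathsf{pre},u,v,\mathsf{post},\dots,\mathsf{post}),$$

with $u$ at position $2j-1$ and $v$ at position $2j$. For his triple $(j,u,v)$, Bob creates the two records

$$(\mathsf{src},\dots,\mathsf{src},u,\mathsf{post},\dots,\mathsf{post}),\qquad(\mathsf{pre},\dots,\mathsf{pre},v,\mathsf{snk},\dots,\mathsf{snk}),$$

again with $u$ at position $2j-1$ and $v$ at position $2j$. Let $\mathcal F_1=\{Z_0=\mathsf{src}\}$ and $\mathcal F_2=\{Z_{2\ell+1}=\mathsf{snk}\}$.

A string has positive mass under $\mathcal Q$ exactly when each of its consecutive pairs occurs at the same positions in some record. The only possible such string in $\mathcal F_1\cap\mathcal F_2$ is $(\mathsf{src},\dots,\mathsf{src},u,v,\mathsf{snk},\dots,\mathsf{snk})$. It has positive mass exactly when Bob's triple lies in $S$. In that case three of its factors are at least $1/M$ and the others equal $1$. So the algorithm solves INDEX on $\ell(k-4)^2$ elements. ∎

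With two parents per variable, the network can compare Alice's tables with Bob's. This gives a bound for any number of passes.

**Theorem 3.** *Fix $p>1$. Let $d\ge2$, $k\ge2$ and $\alpha\ge1$, and assume (12). There is a network on $n$ variables with in-degree $d$ for which every $s$-pass $\alpha$-approximation of $\mathcal E_p(G)$ needs $\Omega(nk^{d+1}/s)$ space, even on streams of length $(\alpha nk^d)^{O(1)}$.*

*Proof.* Call one symbol *blank* and write it as $\bot$. The network $G_0$ has the following variables, where $j\in[\ell]$.

- $Y=(Y_1,\dots,Y_d)$, joined as a complete acyclic graph.
- $A_j$ and $B_j$, each with parents $Y_1,\dots,Y_d$.
- A Boolean gate $E_j$ with parents $A_j,B_j$, which is true when $A_j=B_j\ne\bot$.
- A Boolean gate $O_j=O_{j-1}\vee E_j$ whose parents are its inputs, with $O_1=E_1$.

The gates have their correct values in every record, so a record is specified by $Y$ and the $A_j,B_j$. Let $\mathcal F_1=\{Y_1\ne\bot\}$ and $\mathcal F_2=\{O_\ell\text{ is true}\}$.

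The universe for DISJ consists of the triples $(j,y,a)\in[\ell]\times[k]^d\times[k]$ with $y_1\ne\bot$ and $a\ne\bot$. It has at least $\ell k^{d+1}/4$ elements. The players create the following records, leaving blank every $A_j$ and $B_j$ that is not mentioned.

1. For each $(j,y,a)\in S$, Alice creates a record with $Y=y$ and $A_j=a$.
2. For each $(j,y,a)\in T$, Bob creates a record with $Y=y$ and $B_j=a$.
3. For each $y$ with $y_1\ne\bot$, Alice creates $2\ell k$ records with $Y=y$.
4. With $Y=(\bot,\dots,\bot)$, Alice creates one record for each assignment in which at most two pairs $(A_j,B_j)$ differ from $(\bot,\bot)$.

There are at most $4\ell k^{d+1}+\ell^2k^4\le M$ records, and none lies in $\mathcal F_1\cap\mathcal F_2$. The records of type 4 show every possible input to every gate, so the gates also compute correctly under $\mathcal Q$. The distribution of $Y$ under $\mathcal Q$ is its empirical distribution. Hence $\mathcal Q$ reaches no unseen parent value.

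Suppose $S\cap T=\emptyset$, and condition $\mathcal Q$ on $Y=y$ with $y_1\ne\bot$. A nonblank value $A_j=a$ requires $(j,y,a)\in S$, and a nonblank value $B_j=a$ requires $(j,y,a)\in T$. So every $E_j$ is false, and $\mathcal Q(\mathcal F_1\cap\mathcal F_2)=0$.

Suppose instead that $(j,y,a)\in S\cap T$. Consider the assignment with $Y=y$, $A_j=B_j=a$, all other pairs blank, and correct gate values. It lies in $\mathcal F_1\cap\mathcal F_2$. The probability of $Y=y$ and the factors for $A_j$ and $B_j$ are each at least $1/M$.

Given $Y=y$, the probabilities that the $2\ell$ variables $A_{j'},B_{j'}$ are nonblank sum to at most $1/2$, because of the records of type 3. The remaining factors therefore have product at least $1/2$, and the assignment has mass at least $M^{-3}/2$. So the algorithm solves DISJ. ∎

Finally, we return to $p=1$. For $d\ge1$ and $\varepsilon=k^{-1/2}$, Theorem 1 uses $\tilde O(nk^d)$ space, whereas the next theorem shows that one pass needs $\Omega(nk^{d+1})$. The construction uses a selector that activates one pair of variables at a time, as in [16, Theorem 5].

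**Theorem 4.** *Let $d\ge1$, $k\ge3$ and $n\ge6d$. There is a network on $n$ variables with in-degree $d$ for which every single-pass $(1\pm\varepsilon)$-approximation of $\mathcal E_1(G)$ needs $\Omega(nk^d\min\{k,\varepsilon^{-2}\})$ space.*

*Proof.* Let $\ell=\lfloor n/6\rfloor$. Take a complete acyclic graph on $Y=(Y_1,\dots,Y_{d-1})$, a path $Z_1\to\dots\to Z_\ell$, and two children $A_j,B_j$ of each $Z_j$. Make all of $Y$ parents of every $Z_j,A_j,B_j$, and pad with isolated constant variables.

Reserve two symbols $\mathsf{pre},\mathsf{post}$. A *slot* is a triple $\pi=(y,j,z)$ with $y\in[k]^{d-1}$, $j\in[\ell]$ and $z$ unreserved. There are $\Omega(nk^d)$ slots. A tuple in slot $\pi$ has $Y=y$, has $Z=(\mathsf{pre},\dots,\mathsf{pre},z,\mathsf{post},\dots,\mathsf{post})$ with $z$ at position $j$, and has $A_{j'}=B_{j'}=1$ for $j'\ne j$.

Suppose Alice has a string of $L\le k/2$ bits for each slot, and Bob has one slot $\pi^*$ and one such string. Encode a string $a$ as the set $\{2l-a_l:l\in[L]\}$. This gives Alice sets $S_\pi$ and Bob a set $T$. In each slot $\pi$, Alice inserts one tuple with $(A_j,B_j)=(a,1)$ for each $a\in S_\pi$. In slot $\pi^*$, Bob inserts one tuple with $(A_j,B_j)=(a,2)$ for each $a\in T$.

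The network fits the distribution of $(Y,Z)$ exactly. Indeed, $Z_{j-1}=\mathsf{pre}$ determines all earlier $Z$ values, and any other value forces $Z_j=\mathsf{post}$. Outside slot $\pi^*$ all $B_j$ are constant, so the fit is exact there too.

In slot $\pi^*$, the tuples with $(A_j,B_j)=(a,1)$ and $(a,2)$ have empirical masses $\mathbf 1_{S_{\pi^*}}(a)/m$ and $\mathbf 1_T(a)/m$. The fitted mass of each is the average of these two numbers. Hence $\mathcal E_1(G)=|S_{\pi^*}\triangle T|/m$. Bob thus learns the Hamming distance between his string and Alice's string for $\pi^*$ within a factor $1\pm\varepsilon$.

We now apply the reduction of Jayram, Kumar and Sivakumar [10] in each slot. Let $u$ be the largest odd positive integer with $400u\le k$ and $64u\le\varepsilon^{-2}$, and let $L=200u$. Split Alice's INDEX input into vectors $x^\pi\in\{\pm1\}^u$, one for each slot. Bob wants $x^{\pi^*}_l$.

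For a public uniform $g\in\{\pm1\}^u$, the signs $\mathrm{sgn}\langle g,x^{\pi^*}\rangle$ and $g_l$ disagree with probability $\frac12-x_l^{\pi^*}\beta$, where

$$\beta=2^{-u}\binom{u-1}{(u-1)/2}\ge\frac1{4\sqrt u}.$$

The players form their strings from $L$ independent choices of $g$. By Hoeffding's inequality, with probability at least $0.99$ the Hamming distance differs from $L/2$ by at least $L/(8\sqrt u)$, in the direction determined by $x_l^{\pi^*}$. Since $\varepsilon\le1/(8\sqrt u)$, the estimate lies on the same side of $L/2$. This solves INDEX on $\Omega(nk^du)$ elements.

If no such $u$ exists, then $\min\{k,\varepsilon^{-2}\}=O(1)$. In that case take $L=1$, let Alice place one input bit in each slot, and let Bob's string be $0$. The error is zero exactly when the bit in slot $\pi^*$ is zero, which gives the bound $\Omega(nk^d)$. ∎

## References

1. Anand, K., Benford, A., Guo, H.: Linear time approximation of the TV distance between product distributions. arXiv:2607.27088 (2026)
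2. Andoni, A., Do Ba, K., Indyk, P.: Block heavy hitters. Technical report, MIT CSAIL (2008)
3. Andoni, A., Krauthgamer, R., Onak, K.: Streaming algorithms via precision sampling. In: FOCS (2011)
4. Bhattacharyya, A., Gayen, S., Meel, K.S., Myrisiotis, D., Pavan, A., Vinodchandran, N.V.: Total variation distance meets probabilistic inference. arXiv:2309.09134 (2023)
5. Braverman, V., Chung, K.M., Liu, Z., Mitzenmacher, M., Ostrovsky, R.: AMS without 4-wise independence on product domains. In: STACS, pp. 119–130 (2010)
6. Braverman, V., Ostrovsky, R.: Measuring independence of datasets. In: STOC, pp. 271–280 (2010)
7. Feng, W., Guo, H., Jerrum, M., Wang, J.: A simple polynomial-time approximation algorithm for the total variation distance between two product distributions. arXiv:2208.00740 (2022)
8. Indyk, P.: Stable distributions, pseudorandom generators, embeddings, and data stream computation. Journal of the ACM 53(3), 307–323 (2006)
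9. Indyk, P., McGregor, A.: Declaring independence via the sketching of sketches. In: SODA, pp. 737–745 (2008)
10. Jayram, T.S., Kumar, R., Sivakumar, D.: The one-way communication complexity of Hamming distance. Theory of Computing 4, 129–135 (2008)
11. Kalyanasundaram, B., Schnitger, G.: The probabilistic communication complexity of set intersection. SIAM Journal on Discrete Mathematics 5(4), 545–557 (1992)
12. Kane, D.M., Nelson, J., Woodruff, D.P.: On the exact space complexity of sketching and streaming small norms. In: SODA, pp. 1161–1178 (2010)
13. Kremer, I., Nisan, N., Ron, D.: On randomized one-round communication complexity. Computational Complexity 8(1), 21–49 (1999)
14. Kveton, B., Bui, H., Ghavamzadeh, M., Theocharous, G., Muthukrishnan, S., Sun, S.: Graphical model sketch. arXiv:1602.03105 (2016)
15. Li, Y., Woodruff, D.P., Yasuda, T.: Exponentially improved dimensionality reduction for $\ell_1$: subspace embeddings and independence testing. arXiv:2104.12946 (2021)
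16. McGregor, A., Vu, H.T.: Evaluating Bayesian networks via data streams. In: COCOON (2015)
17. Misra, J., Gries, D.: Finding repeated elements. Science of Computer Programming 2(2), 143–152 (1982)
18. Zhang, Y., Tirthapura, S., Cormode, G.: Learning graphical models from a distributed stream. arXiv:1710.02103 (2017)
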